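# Graph Bandits Can Be Cluster Agnostic for Free

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-task linear bandits in which the users are the vertices of a graph and their preference vectors are piecewise constant. The right amount of exploration depends on the number of clusters and the size of their boundary, and the learner knows neither. Existing guarantees tune exploration to such quantities, assume that diverse contexts make exploration unnecessary, or lose a polynomial factor. We show that none of this is needed.

On every graph, and for every sequence of users and action sets fixed in advance, one policy has regret $\tilde O(\sqrt{D(kd+\Psi)T}+dD\Psi)$. Here $d$ is the dimension, $D\le d$ bounds the rank of the action sets, $k$ is the number of distinct preference vectors, and $\Psi$ is the boundary size measured by effective resistance. The policy knows neither $k$ nor $\Psi$, and the second term disappears when the noise variance is known. A polynomial-time version is minimax optimal, up to logarithms, for all boundary sizes at once. These results follow from an oracle inequality that converts any online predictor into a bandit policy without knowing the predictor's error. We also prove that agnosticism has a polynomial price when users react to the learner.

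## 1 Introduction

A recommender system with $n$ users can learn much faster than $n$ separate bandits if its users form a few clusters with common preferences. A social graph helps to locate the clusters. It does not say how many there are or how well they follow the edges, yet these quantities determine how much the system should explore. Exploring as if all users agreed misses the groups that disagree, and exploring as if all users differed wastes the graph.

Dhouib et al. [2025] propose to be *cluster agnostic*, that is, to exploit the clusters without knowing or estimating them. Their policy is greedy with respect to a network lasso estimate, so exploration is left to the environment. The analysis requires i.i.d. action sets with relaxed symmetry and balanced covariance, a restricted eigenvalue condition, uniformly drawn users, and a very light boundary. They list the i.i.d. restriction and the absence of a lower bound as limitations.

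Without diverse contexts, cluster agnosticism becomes a model selection problem, and the general theory is discouraging. A policy tuned to a model of complexity $L$ has regret of order $\sqrt{LT}$. General-purpose methods that keep regret $\sqrt T$ on the simplest model guarantee only $L\sqrt T$, and free adaptation is impossible for general classes, even with i.i.d. contexts [Marinov and Zimmert, 2021].

We prove that piecewise constant signals on a graph escape this impossibility. Our policy explores at the rate suited to its current guess of the complexity, but it concentrates part of this exploration on randomly chosen groups of neighbouring users. These *audits* reveal when the guess is too small, even when no single audited group gives conclusive evidence.

Our contributions are the following.

- We prove an oracle inequality for the regret (Theorem 1). It holds for any online predictor, requires no bound on that predictor's error, and allows misspecified rewards.
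- We deduce regret $\tilde O(\sqrt{D(kd+\Psi)T}+dD\Psi)$ on every graph, and $\tilde O(\sqrt{Dd(1+\Psi)T})$ in polynomial time (Theorem 3). We assume no diversity, separation or eigenvalue condition. We also adapt to an unknown total variation and an unknown rank.
- We bound $\Psi$ through the topological centrality index. This gives the worst-case regret of an oracle that knows the clusters, under a much weaker boundary condition than that of Dhouib et al. (Corollary 1).
- We give lower bounds on every graph, which hold even when $k$ and $\Psi$ are known (Theorem 4). We also show that free adaptation fails when arrivals react to the learner (Theorem 5).

Section 2 reviews earlier work. Sections 3 and 4 present the model and the policy. Sections 5 and 6 state the upper and lower bounds, which are proved in the appendix.

## 2 Related work

**Bandits on a user graph.** Cesa-Bianchi et al. [2013a] and Yang et al. [2020] use Laplacian regularization, with confidence widths that depend on the smoothness of the signal. Dhouib et al. [2025] use total variation and are our starting point. Herbster et al. [2021] obtain regret $\tilde O(\sqrt{K\Psi T})$ for adversarial $K$-armed tasks, with a learning rate tuned to a resistance-weighted cut $\Psi$. We order the users along a random spanning tree, as they do and as in Cesa-Bianchi et al. [2013b]. For related ideas in denoising, see Padilla et al. [2018] and Fan and Guan [2018].

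**Clustering of bandits and multi-task learning.** Gentile et al. [2014] and Li et al. [2019] handle an unknown number of clusters, assuming separated clusters and i.i.d. contexts with non-degenerate covariance. For tasks of rank $r$, Hu et al. [2021] obtain regret $\tilde O(\sqrt{dr(d+n)T})$, in our notation, when $r$ is known. Cella et al. [2023] dispense with $r$ by assuming diverse contexts.

**Model selection.** We build on reductions from bandits to online regression [Abe and Long, 1999, Foster and Rakhlin, 2020, Foster et al., 2020]. These are tuned with a bound on the regression regret, although the last adapts to misspecification. Foster et al. [2019] introduced to bandit model selection the idea that a squared error is cheaper to estimate than a model. Krishnamurthy et al. [2021] also adjust exploration through goodness-of-fit tests. Both works treat i.i.d. contexts.

**Non-stationary bandits.** Randomly scheduled blocks of exploration are due to Auer et al. [2019], Chen et al. [2019] and Wei and Luo [2021], and they inspired our audits. The linear result of Wei and Luo concerns a fixed action set. Hu et al. [2026] allow changing action sets with a known variation budget. In that literature, a failed test certifies that a change has occurred, and a restart leaves it behind. Our clusters are interleaved in time, so no restart isolates one of them. Our tests must instead measure the error accumulated over all clusters.

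## 3 Problem setting

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected graph on $n\ge2$ users, with weights $w_{uv}>0$. Let $\mathbb B$ be the unit ball of $\mathbb R^d$, and let the horizon $T\ge2$ be known. In round $t$, the learner sees a user $m_t$ and a finite action set $\mathcal A_t\subset\mathbb B$. It picks $x_t\in\mathcal A_t$ and observes $y_t=f_t(x_t)+\eta_t(x_t)$, where $f_t:\mathcal A_t\to[-1,1]$ is unknown. The regret is
$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\Big(\max_{x\in\mathcal A_t}f_t(x)-f_t(x_t)\Big).$$
The learner knows a number $D\in[1,d]$ with $\dim\operatorname{span}\mathcal A_t\le D$ for all $t$. With $K$ arms, one may take $D=\min(K,d)$.

**Assumption 1** (Oblivious environment). *The sequence $(m_t,\mathcal A_t,f_t)_{t\le T}$ is arbitrary, but fixed before the interaction.*

By conditioning, this covers random users and i.i.d. action sets.

**Assumption 2** (Noise). *The families $(\eta_t(x))_{x\in\mathcal A_t}$ are independent across rounds and independent of the learner's randomization. Moreover, $\mathbb E e^{s\eta_t(x)}\le e^{s^2/2}$ for all $s\in\mathbb R$.*

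We set $\chi=0$ if all the $\eta_t(x)$ have the same known variance $\sigma^2$, and $\chi=1$ otherwise.

**Definition 1** (Complexity of a signal). *Let $\Theta=(\theta_v)_{v\in\mathcal V}\in\mathbb B^{\mathcal V}$, and let $R_{uv}$ be the effective resistance when the weights are conductances. Let $k(\Theta)$ be the number of distinct vectors $\theta_v$, and put*
$$\Psi(\Theta)=\sum_{uv\in\mathcal E}w_{uv}R_{uv}\mathbb 1\{\theta_u\ne\theta_v\},\qquad Z(\Theta)=\sum_{t=1}^T\zeta_t^2,\qquad \zeta_t=\max_{x\in\mathcal A_t}|f_t(x)-\langle\theta_{m_t},x\rangle|.$$

The usual linear model is the case $Z(\Theta)=0$. We always have $k-1\le\Psi\le n-1$ (Lemma 2).

## 4 Algorithm

The policy takes an ordering of the users, which identifies $\mathcal V$ with $[n]$, and a *predictor*. A predictor is any procedure that is fed triples (user, action, reward) and returns a vector of $\mathbb B$ when queried with a user. Queries do not change its state.

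Let $\Lambda=c_0\log(2ndT)$, where $c_0$ is a large universal constant. Let $J=\lceil\log_2T\rceil+1$, and define $\varepsilon_j=2^{2-j}$ for each *level* $j\in[J]$. The policy runs in phases. A phase with budget $B$ uses
$$\beta=\sqrt{DB/T},\qquad p_j=\min\{1/2,\ \beta/\varepsilon_j\}.$$

**Probes.** A *design* on $\mathcal A\subseteq\mathcal A_t$ is a distribution $q$ on $\mathcal A$ such that
$$\max_{x\in\mathcal A}\langle v,x\rangle^2\le2D\,\mathbb E_{x\sim q}\langle v,x\rangle^2\qquad\text{for all }v\in\mathbb R^d.\tag{1}$$
By the Kiefer–Wolfowitz theorem a design exists, and one can be computed in polynomial time [Lattimore and Szepesvári, 2020, Chapter 21].

**Cells.** Every round receives a random level and a random type, *training* or *audit*. A *dyadic interval* of height $\ell\in\{0,\dots,\lceil\log_2n\rceil\}$ is a nonempty set $[n]\cap(a2^\ell,(a+1)2^\ell]$ with $a$ an integer.

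Given a level $j$ and a dyadic interval $I$, list in time order the audit rounds of the current phase that have level $j$ and a user in $I$. For each power of two $M\le T$, cut this list into consecutive blocks of length $M$, called *cells*. A cell is *complete* once it has all of its $M$ rounds.

The cells that share $(j,\ell,M)$ are disjoint and form a *family*. Each level has
$$F=(1+\lceil\log_2n\rceil)(1+\lfloor\log_2T\rfloor)$$
families, and each audit round lies in exactly $F$ cells. When a cell of level $j$ opens, it is *marked* with probability $p_j$, independently of everything else.

**Algorithm 1: Audit Policy**

Start a phase with $B=d\Lambda$. In each round $t$:

1. Query the predictor with $m_t$ to get $\hat\theta_t$. Let $\hat x_t\in\arg\max_{x\in\mathcal A_t}\langle\hat\theta_t,x\rangle$.
2. Draw the level $j_t$ uniformly from $[J]$, and draw the type by a fair coin.
3. Draw a probe $\tilde x_t$ from a design on $\{x\in\mathcal A_t:\langle\hat\theta_t,\hat x_t-x\rangle\le\varepsilon_{j_t}\}$.
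4. In a training round, play $\tilde x_t$ with probability $p_{j_t}$ and $\hat x_t$ otherwise. Feed the outcome to the predictor.
5. In an audit round, play $\tilde x_t$ if $t$ lies in a marked cell and $\hat x_t$ otherwise. Do not feed the predictor.
6. If some family raises the alarm (2) below, double $B$ and start a new phase, with a fresh predictor and new cells.

**Tests.** Let $C$ be a complete marked cell of level $j$. For $s\in C$, define
$$r_s=y_s-\langle\hat\theta_s,\tilde x_s\rangle,\qquad \phi_s=(\tilde x_s,\langle\hat\theta_s,\tilde x_s\rangle)\in\mathbb R^{d+1}.$$
The extra coordinate makes $\langle\theta-\hat\theta_s,\tilde x_s\rangle$ a fixed linear function of $\phi_s$, although $\hat\theta_s$ varies. Let $\Phi_C$ have rows $\phi_s$, and let $P_C$ be the orthogonal projector onto its column space. The first statistic is $Q_C=\|P_Cr_C\|^2$.

The second statistic, $W_C$, removes the bias due to noise.

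- If $\chi=0$, put $C'=C$, $H_C=P_C$ and $W_C=Q_C-\sigma^2\operatorname{tr}P_C$.
- If $\chi=1$, start from $C'=C$. While some $s\in C'$ has $\phi_s^\top(I+\Phi_{C'}^\top\Phi_{C'})^{-1}\phi_s>\varepsilon_j$, delete the first such $s$. Then let $H_C=\Phi_{C'}(I+\Phi_{C'}^\top\Phi_{C'})^{-1}\Phi_{C'}^\top$, padded with zeros on $C\setminus C'$, and put $W_C=\sum_{s\ne s'}(H_C)_{ss'}r_sr_{s'}$.

Let $\mathcal M$ be the set of complete marked cells of a family, and let $N=|\mathcal M|$. The family raises an alarm if
$$\sum_{C\in\mathcal M}(Q_C-2d\Lambda)_+>B\qquad\text{or}\qquad\sum_{C\in\mathcal M}W_C>B+\Lambda\sqrt{dN}.\tag{2}$$

## 5 Analysis

### 5.1 Notation

We write $a\lesssim b$ if $a\le c\Lambda^cb$ for a universal constant $c$. Let $S(\Theta)$ be the number of maximal runs of equal vectors in $\theta_1,\dots,\theta_n$.

**Definition 2** (Prediction error). *Fix the environment. Choose a set of rounds $\mathcal T\subseteq[T]$ and a non-anticipating, possibly randomized, rule for selecting actions. Feed these rounds to a fresh predictor. Its error $\mathrm{Err}$ is the supremum, over both choices, of*
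$$\mathbb E\sum_{t\in\mathcal T}\big(\langle\hat\theta_t,x_t\rangle-f_t(x_t)\big)^2.$$

The error is at most $4T$. It depends on the environment, and the policy does not know it.

### 5.2 Oracle inequality

**Theorem 1** (Oracle inequality). *Under Assumptions 1 and 2, for every ordering, every predictor and every $\Theta\in\mathbb B^{\mathcal V}$, Algorithm 1 satisfies*
$$\mathcal R(T)\lesssim\sqrt{DT\,(\mathrm{Err}+d+S+Z)}+\chi\min\big\{dDS,\ \sqrt{dDST}\big\},$$
*where $S=S(\Theta)$ and $Z=Z(\Theta)$.*

A reduction that is told $\mathrm{Err}$ has regret of order $\sqrt{DT\,\mathrm{Err}}$ in the linear model. In the leading term, not knowing $\mathrm{Err}$ therefore costs one task of dimension $d$, plus one unit per run.

The proof has two parts. First, an audit round plays its probe at most $F$ times as often as a training round. Audits are therefore cheap, and alarms are unlikely once $B$ exceeds a multiple of $F\,\mathrm{Err}$.

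Second, a phase without alarms cannot miss much reward. To see why, suppose that a reward $X=SM\varepsilon$ is missed over $S$ cells of length $M$, at $\varepsilon$ per round. Each cell carries a squared signal of about $M\varepsilon^2/D$. This may be of constant order, while $W_C$ fluctuates by $\sqrt d$. Summed over the marked cells, however, the signal is $pX\varepsilon/D$ and the noise is $\sqrt{dpT/M}$, where $p=\beta/\varepsilon$. The signal stays below the noise only if
$$X\lesssim\sqrt{DT}\,S^{1/3}d^{1/6}\le\sqrt{DT(S+d)}.$$
Spreading the same probes over all cells would increase the noise by a factor $p^{-1/2}$, which is why exploration is concentrated. The statistic $Q_C$ handles errors that are packed into a few cells.

### 5.3 Predictors

Unlike exploration, prediction adapts to unknown complexity by standard aggregation.

**Theorem 2** (Adaptive predictors). *For every ordering there are two predictors, depending only on $(n,d,T)$, with the following guarantees for all $\Theta\in\mathbb B^{\mathcal V}$.*

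1. *The Bayesian predictor has $\mathrm{Err}\lesssim kd+S+Z$. It also has $\mathrm{Err}\lesssim r(d+n)+Z$ whenever $\Theta$ has rank at most $r$, for $r\in[d]$.*
2. *The tree predictor runs in polynomial time and has $\mathrm{Err}\lesssim dS+Z$.*

Any other estimator, such as the network lasso projected onto $\mathbb B$, can be aggregated with these at the cost of a constant factor (Lemma 3).

### 5.4 Regret bound

Draw a spanning tree of $\mathcal G$ with probability proportional to the product of its weights. Order the users by a depth-first search of this tree.

**Theorem 3** (Regret on a graph). *Under Assumptions 1 and 2, with this ordering, the following bounds hold for every $\Theta\in\mathbb B^{\mathcal V}$.*

*(a) With the Bayesian predictor,*
$$\mathcal R(T)\lesssim\sqrt{DT\,(kd+\Psi+Z)}+\chi\,dD\Psi .$$
*If $\Theta$ has rank at most $r$, then also $\mathcal R(T)\lesssim\sqrt{DT(r(d+n)+Z)}+\chi\,dDn$.*

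*(b) With the tree predictor, the policy runs in polynomial time and*
$$\mathcal R(T)\lesssim\sqrt{DT\,(d(1+\Psi)+Z)}.$$
*If $Z(\Theta)=0$, then also*
$$\mathcal R(T)\lesssim\sqrt{dDT}+\sqrt D\,(d\,\mathrm{TV})^{1/3}T^{2/3},\qquad \mathrm{TV}=\sum_{uv\in\mathcal E}w_{uv}R_{uv}\|\theta_u-\theta_v\|.$$

Since $\Psi<n$, a misleading graph never makes these guarantees worse than the rate $\sqrt{dDnT}$ of independent learning in the linear model. Even an uninformative graph gives the leading term $\sqrt{D(kd+n)T}$ for an unknown number of clusters, without any separation between them.

We now return to the setting of Dhouib et al. Let $\mathcal P$ be a partition into connected clusters, and let $w(\partial\mathcal P)$ be the total weight of the edges between clusters. Let $L_{\mathcal C}$ be the Laplacian of the subgraph induced by a cluster $\mathcal C$, and put
$$c_{\min}=\min_{\mathcal C\in\mathcal P}\min_{v\in\mathcal C}\ 1/(L_{\mathcal C}^\dagger)_{vv}.$$
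For unweighted graphs, this is their minimum topological centrality index.

**Corollary 1** (Matching the cluster oracle). *If $\Theta$ is constant on each cluster of $\mathcal P$, then*
$$\Psi(\Theta)\le|\mathcal P|-1+2w(\partial\mathcal P)/c_{\min}.$$
*If also $Z(\Theta)=0$ and $w(\partial\mathcal P)\le|\mathcal P|\,c_{\min}$, the polynomial-time policy has $\mathcal R(T)\lesssim\sqrt{dD|\mathcal P|T}$.*

For $D=d$, this is the minimax rate of a learner that is given the partition. The regret theorem of Dhouib et al. requires $w(\partial\mathcal P)/\sqrt{c_{\min}}\to0$, in addition to diverse contexts. Their rate hides a restricted eigenvalue constant, so we compare only the conditions.

## 6 Lower bounds

Both results concern linear rewards with $\mathcal N(0,1)$ noise. The first applies even to a learner that knows $k$ and $s$.

**Theorem 4** (Optimality on every graph). *Let $\mathcal G$ be connected, $3\le k\le s\le n/2$ and $T\ge d^2s$. Over oblivious instances with $k(\Theta)\le k$ and $\Psi(\Theta)\le4s$, every policy has worst-case regret*

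- *$\Omega(\sqrt{(kd+s)T})$ with at most two actions per round;*
- *$\Omega(d\sqrt{kT}+\sqrt{\min(k,d)\,sT})$ with unrestricted finite action sets.*

With two actions, Theorem 3(a) is thus tight up to logarithms for all these $(k,s)$ at once. With unrestricted action sets, its leading term is tight whenever $s\le kd$ or $k\ge d$. Taking $k=s$ shows that, in both cases, the polynomial-time policy is minimax up to logarithms over every class $\{\Psi\le4s\}$.

The second result shows that Assumption 1 cannot be dropped.

**Theorem 5** (Reactive users). *Let $\mathcal G$ be connected with $n\ge2T\ge8$, let $d=1$, and let $\mathcal A_t=\{0,1\}$. There is a rule that chooses $m_t$ from the past actions such that, for every policy, some $\Theta\in\{\pm1/2\}^{\mathcal V}$ satisfies*
$$\mathcal R(T)\ge c\,T^{1/14}\sqrt{(1+\Psi(\Theta))T},$$
*where $c>0$ is universal.*

Tuned reductions such as that of Foster and Rakhlin [2020] tolerate reactive contexts, so this loss is the price of agnosticism. The idea of changing the context as soon as the learner explores comes from Marinov and Zimmert [2021].

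## 7 Conclusion and future perspectives

When users and action sets do not react to the learner, the regret bounds of tuned graph bandit policies can be attained without knowing the clusters' number or boundary, and without diverse contexts.

Several points remain open. The Bayesian predictor is not known to be efficient. Our upper and lower bounds do not match for intermediate numbers of arms, or for unrestricted action sets when $k\ll d\ll\Psi/k$. We do not know whether the term $dD\Psi$ is necessary when the variance is unknown. Our analysis uses independent noise rather than martingale noise. Finally, we have not optimized the logarithmic factors, and we report no experiments.

## References

N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.

P. Auer, P. Gajane, and R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*, 2019.

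L. Cella, K. Lounici, G. Pacreau, and M. Pontil. Multi-task representation learning with stochastic linear bandits. *AISTATS*, 2023.

N. Cesa-Bianchi, C. Gentile, and G. Zappella. A gang of bandits. *NeurIPS*, 2013a.

N. Cesa-Bianchi, C. Gentile, F. Vitale, and G. Zappella. Random spanning trees and the prediction of weighted graphs. *JMLR*, 2013b.

Y. Chen, C.-W. Lee, H. Luo, and C.-Y. Wei. A new algorithm for non-stationary contextual bandits: efficient, optimal and parameter-free. *COLT*, 2019.

S. Dhouib, S. Bilaj, B. Nourani-Koliji, and S. Maghsudi. Cluster agnostic network lasso bandits. *TMLR*, 2025. Our comparisons refer to the manuscript version, *Network Lasso Bandits*.

J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. *JCSS*, 2004.

Z. Fan and L. Guan. Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs. *Annals of Statistics*, 2018.

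D. Foster and A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.

D. Foster, A. Krishnamurthy, and H. Luo. Model selection for contextual bandits. *NeurIPS*, 2019.

D. Foster, C. Gentile, M. Mohri, and J. Zimmert. Adapting to misspecification in contextual bandits. *NeurIPS*, 2020.

C. Gentile, S. Li, and G. Zappella. Online clustering of bandits. *ICML*, 2014.

E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.

M. Herbster, S. Pasteris, F. Vitale, and M. Pontil. A gang of adversarial bandits. *NeurIPS*, 2021.

J. Hu, X. Chen, C. Jin, L. Li, and L. Wang. Near-optimal representation learning for linear bandits and linear RL. *ICML*, 2021.

Z. Hu, Y. Yao, J. Zhang, and Z. Zhou. Dynamic regret for non-stationary linear bandits via misspecification reductions. arXiv:2607.02891, 2026.

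S. K. Krishnamurthy, A. M. Propp, and S. Athey. Towards costless model selection in contextual bandits: a bias-variance perspective. arXiv:2106.06483, 2021.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

S. Li, W. Chen, S. Li, and K.-S. Leung. Improved algorithm on online clustering of bandits. *IJCAI*, 2019.

R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

T. Marinov and J. Zimmert. The Pareto frontier of model selection for general contextual bandits. *NeurIPS*, 2021.

O. H. M. Padilla, J. Sharpnack, J. Scott, and R. Tibshirani. The DFS fused lasso: linear-time denoising over general graphs. *JMLR*, 2018.

M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 2013.

C.-Y. Wei and H. Luo. Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. *COLT*, 2021.

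F. Willems, Y. Shtarkov, and T. Tjalkens. The context-tree weighting method: basic properties. *IEEE Transactions on Information Theory*, 1995.

K. Yang, L. Toni, and X. Dong. Laplacian-regularized graph bandits: algorithms and theoretical analysis. *AISTATS*, 2020.

T. Zhang. Information-theoretic upper and lower bounds for statistical estimation. *IEEE Transactions on Information Theory*, 2006.

## A Some helper results

We use three standard inequalities. Each holds with probability at least $1-2e^{-u}$.

- **Chernoff.** A sum $Y$ of independent $[0,a]$-valued variables satisfies $\frac12\mathbb EY-au\le Y\le2\mathbb EY+au$.
- **Linear forms.** If $\eta$ has independent centered 1-sub-Gaussian entries, then $|\langle v,\eta\rangle|\le\sqrt{2u}\,\|v\|$.
- **Hanson–Wright** [Rudelson and Vershynin, 2013]. For such $\eta$, $|\eta^\top A\eta-\mathbb E\eta^\top A\eta|\le c(\|A\|_F\sqrt u+\|A\|u)$.

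The deletion step that defines $C'$ is a form of outlier removal [Dunagan and Vempala, 2004].

**Lemma 1** (Trimming). *Let $C$ be a complete cell of level $j$. Then $0\preceq H_C\preceq I$ and $\operatorname{rank}H_C\le d+1$. Every vector $h=\Phi_Cv$ satisfies*
$$h^\top H_Ch\ge\|h_{C'}\|^2-\|v\|^2.$$
*If $\chi=1$, then also $(H_C)_{ss}\le\varepsilon_j$ for all $s$, and $|C\setminus C'|\le d\Lambda/\varepsilon_j$.*

*Proof.* For $\chi=0$, the claims are properties of a projector. For $\chi=1$, put $A=\Phi_{C'}^\top\Phi_{C'}$. The nonzero eigenvalues of $H_C$ are those of $A(I+A)^{-1}$. Since $a^2/(1+a)\ge a-1$ for $a\geq 0$,
$$h^\top H_Ch=v^\top A^2(I+A)^{-1}v\ge v^\top Av-\|v\|^2.$$
The diagonal bound is the stopping rule. Each deletion multiplies $\det(I+A)$ by less than $1-\varepsilon_j\le e^{-\varepsilon_j}$. This determinant stays in $[1,(1+2T)^{d+1}]$, which bounds the number of deletions. ∎

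**Lemma 2** (Random ordering). *We have $k-1\le\Psi\le n-1$, and at least $n/2$ vertices $v$ satisfy $\sum_{u}w_{uv}R_{uv}\le4$. The ordering of Section 5.4 satisfies*
$$\mathbb E\,S(\Theta)\le1+2\Psi,\qquad\mathbb E\sum_{i<n}\|\theta_{i+1}-\theta_i\|\le2\,\mathrm{TV}.$$

*Proof.* By Kirchhoff's formula, the tree contains the edge $uv$ with probability $w_{uv}R_{uv}$ [Lyons and Peres, 2016, Chapter 4]. Every spanning tree has $n-1$ edges, and at least $k-1$ of them join different vectors. This gives the bounds on $\Psi$. The sums $\sum_uw_{uv}R_{uv}$ add up to $2(n-1)$, so fewer than $n/2$ of them exceed 4.

The tree paths between consecutive users in depth-first order use each edge at most twice. The last two bounds follow by the triangle inequality. ∎

The next lemma is the usual analysis of exponential weights; see Zhang [2006].

**Lemma 3** (Aggregation). *Suppose that each expert $a$ proposes a vector $\vartheta_t^a\in\mathbb B$, based on the past and on $m_t$. Given a prior $\mu$, let $\hat\theta_t$ be the mean of $\vartheta^a_t$ under*
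$$\mu_t(da)\propto\exp\Big(-\tfrac14\sum_{s<t}(\langle\vartheta_s^a,x_s\rangle-y_s)^2\Big)\mu(da).$$
*All sums run over the rounds that are fed. Put $\delta_t^a=\langle\vartheta_t^a,x_t\rangle-f_t(x_t)$. Then, for every fixed distribution $\rho$,*
$$\mathbb E\sum_t(\langle\hat\theta_t,x_t\rangle-f_t(x_t))^2\le4\,\mathbb E\sum_t\int(\delta_t^a)^2d\rho+16\,\mathrm{KL}(\rho\|\mu).$$

*Proof.* Write $\eta_s=\eta_s(x_s)$ and
$$U_t=\int\exp\Big(-\tfrac14\sum_{s\le t}[(\delta_s^a)^2-2\delta_s^a\eta_s]\Big)d\mu.$$
Condition on the past and on $x_t$. Jensen's inequality, sub-Gaussianity and $|\delta_t^a|\le2$ give
$$\mathbb E\log\frac{U_t}{U_{t-1}}\le\log\int e^{-(\delta_t^a)^2/8}d\mu_t\le-\frac1{16}\int(\delta_t^a)^2d\mu_t\le-\frac1{16}\Big(\int\delta_t^a\,d\mu_t\Big)^2.$$
The variational formula for relative entropy gives
$$\mathbb E\log U_T\ge-\tfrac14\mathbb E\sum_t\int(\delta_t^a)^2d\rho-\mathrm{KL}(\rho\|\mu).$$
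Sum the first bound over $t$ and compare it with the second. ∎

## B Proofs of the different claims

### B.1 Additional notation

Fix $\Theta$ and a phase with budget $B\ge d\Lambda$, and condition on everything that precedes the phase. We analyze the *uninterrupted* phase, which ignores alarms and continues to round $T$. It coincides with the actual phase up to the latter's last round $\tau$.

For each round $s$, put
$$g_s=f_s(\tilde x_s)-\langle\hat\theta_s,\tilde x_s\rangle,\qquad h_s=\langle\theta_{m_s}-\hat\theta_s,\tilde x_s\rangle,\qquad\eta_s=\eta_s(\tilde x_s).$$
Then $|g_s|,|h_s|\le2$ and $|g_s-h_s|\le\zeta_s$. We define $r_s=g_s+\eta_s$ whether or not the probe is played. This extends the statistics to unmarked cells.

Let $\mathcal H$ be generated by all levels, all types, and all data of the training rounds. Audit rounds influence neither the predictor nor the environment. We therefore have the following independence properties.

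- The cells and all the $\hat\theta_s$ are $\mathcal H$-measurable.
- Given $\mathcal H$, the probes of the audit rounds are independent.
- Given $\mathcal H$ and these probes, the noises of the audit rounds and the marks are all independent.

**Critical rounds.** Let $x_s^\circ$ maximize $\langle\theta_{m_s},\cdot\rangle$ over $\mathcal A_s$, and put
$$a_s=\langle\theta_{m_s}-\hat\theta_s,x_s^\circ\rangle,\qquad u_s=\langle\theta_{m_s},x_s^\circ\rangle-\langle\hat\theta_s,\hat x_s\rangle=a_s-\langle\hat\theta_s,\hat x_s-x_s^\circ\rangle.$$
Round $s$ is *$j$-critical* if $u_s>0$ and $\varepsilon_j/2<a_s\le\varepsilon_j$. In that case, $x_s^\circ$ belongs to the set probed at level $j$. Since $u_s\le a_s\le2$ and $\varepsilon_J/2\le1/T$,
$$u_s\le\frac1T+\sum_{j=1}^J\varepsilon_j\mathbb 1\{s\text{ is }j\text{-critical}\}.\tag{3}$$

Now fix a level $j$ and a time $t$, and write $\varepsilon=\varepsilon_j$ and $p=p_j$. Let $\mathcal I$ be the set of audit rounds of level $j$ up to time $t$. Let $b_j(t)$ count the $j$-critical rounds in $\mathcal I$, and let $b_C$ count those in a cell $C$. Put $Z_C=\sum_{s\in C}\zeta_s^2$. The following definitions concern cells of level $j$ that are complete at time $t$.

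**Pure and heavy cells.** A cell is *pure* if all its users have the same vector $\theta$. Then $h_C=\Phi_Cv$ with $v=(\theta,-1)$ and $\|v\|^2\le2$. A pure cell is *heavy* if
$$\|h_C\|^2>3Z_C+12d\Lambda.$$
Let $\nu$ be the number of heavy cells.

For a pure cell that is not heavy, put
$$\omega_C=\big(\tfrac12\|h_{C'}\|^2-1-\tfrac32Z_C\big)_+.$$
We have $g_C^\top H_Cg_C\ge\frac12h_C^\top H_Ch_C-Z_C$. Together with Lemma 1, this gives
$$\omega_C\le\min\{6d\Lambda,\ g_C^\top H_Cg_C\}.\tag{4}$$

**Basic cells.** Split each run of $\Theta$ into dyadic intervals, with at most two of each height. For each resulting interval, split its list of rounds in $\mathcal I$ according to the binary expansion of the list's length, longest block first. The blocks are complete cells of distinct lengths, which we call *basic*. The basic cells are pure, they partition $\mathcal I$, and each family contains at most $2S$ of them.

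For a family $\mathcal F$ of level $j$ and length $M$, let $\mathcal B$ be the set of its basic cells that are not heavy. With $\mathcal M$ and $N$ as in (2) at time $t$, put
$$\Gamma=\sum_{C\in\mathcal M}g_C^\top H_Cg_C,\qquad\Delta=\chi\sum_{C\in\mathcal M}\sum_{s\in C}(H_C)_{ss}\,g_s^2.$$

### B.2 Oracle inequality

**Lemma 4** (Good event). *With probability at least $1-1/(4T)$, the following hold for all $j$ and $t$, all families of level $j$, and all complete cells $C$ of level $j$:*

*(a) $\|P_C\eta_C\|^2\le d\Lambda$;*

*(b) $\big|\sum_{C\in\mathcal M}W_C-(\Gamma-\Delta)\big|\le\frac12(\Gamma+\Delta+\Lambda)+\Lambda\sqrt{dN}$;*

*(c) $\sum_{s\in C}\min(h_s^2,\varepsilon^2)\ge\varepsilon^2b_C/(16D)-4\Lambda$;*

*(d) at least $p\nu/2-\Lambda$ heavy cells are marked, and*
$$N\le\frac{2pT}M+\Lambda,\qquad\Delta\le\chi\Big(2p\varepsilon\sum_{s\in\mathcal I}g_s^2+8d\Lambda\Big),\qquad\Gamma\ge\frac p2\sum_{C\in\mathcal B}\omega_C-6d\Lambda^2.$$

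*Proof.* The number of statements is polynomial in $n$ and $T$. We apply the inequalities of Appendix A with $u$ a large multiple of $\log(2nT)$, take a union bound, and choose $c_0$ so that $\Lambda$ is a large multiple of $u$.

(a) Condition on $\mathcal H$ and the probes. Apply Hanson–Wright to $P_C$, which has rank at most $d+1$.

(b) Condition also on the marks, and put $H_C^\circ=H_C-\chi\operatorname{diag}H_C$. For both values of $\chi$,
$$W_C=g_C^\top H_C^\circ g_C+2g_C^\top H_C^\circ\eta_C+\big(\eta_C^\top H_C^\circ\eta_C-\mathbb E\,\eta_C^\top H_C^\circ\eta_C\big).$$
The first terms sum to $\Gamma-\Delta$.

The cells of $\mathcal M$ are disjoint, and $\sum_{\mathcal M}\|H_C^\circ g_C\|^2\le2\Gamma+2\Delta$. Hence the sum of the second terms has absolute value at most
$$4\sqrt{u(\Gamma+\Delta)}\le\tfrac12(\Gamma+\Delta)+8u.$$

The third terms form a centered block-diagonal quadratic form. Its matrix has operator norm at most 1 and squared Frobenius norm at most $(d+1)N$. Hanson–Wright bounds the form by $\Lambda\sqrt{dN}$.

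(c) Condition on $\mathcal H$. In a $j$-critical round $s\in C$, let $\bar a$ be the maximum of $|\langle\theta_{m_s}-\hat\theta_s,x\rangle|$ over the probed set. This set contains $x_s^\circ$, so $\bar a>\varepsilon/2$. It follows that
$$\min(h_s^2,\varepsilon^2)\ge h_s^2\,\varepsilon^2/(4\bar a^2).$$
By (1), the right-hand side has mean at least $\varepsilon^2/(8D)$. Apply Chernoff's bound to the terms $\min(h_s^2,\varepsilon^2)\in[0,4]$.

(d) Condition on $\mathcal H$ and the probes. This fixes the heavy cells and all the weights involved. Apply Chernoff's bound to the marks. For $N$, a family has at most $T/M$ complete cells. For $\Delta$ with $\chi=1$, Lemma 1 bounds the weight of a cell both by $\varepsilon\|g_C\|^2$ and by $4\operatorname{tr}H_C\le8d$. For $\Gamma$, use (4) and discard the other terms, which are nonnegative. ∎

**Lemma 5** (Cost of audits and probability of an alarm). *In the uninterrupted phase,*
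$$\mathbb E\sum_s\langle\hat\theta_s,\hat x_s-x_s\rangle\le F\beta T,\qquad\mathbb E\sum_s(\langle\hat\theta_s,x_s\rangle-f_s(x_s))^2\le(F+3)\,\mathrm{Err}.$$
*If $B\ge8F\,\mathrm{Err}$, an alarm occurs with probability at most $1/2$.*

*Proof.* A round of level $j$ plays its probe with probability at most $Fp_j$. The predicted gap of the probe is at most $\varepsilon_j$, and $p_j\varepsilon_j\le\beta$. This proves the first bound.

For an audit round $s$, let $\kappa_s$ be the number of marked cells that contain it. Put $G=\sum_{s\text{ audit}}\kappa_sg_s^2$. The type of round $s$ is independent of $(\hat\theta_s,j_s,\tilde x_s)$, so
$$\mathbb EG=F\,\mathbb E\sum_{s\text{ audit}}p_{j_s}g_s^2=F\,\mathbb E\sum_{s\text{ training}}p_{j_s}g_s^2\le F\,\mathrm{Err}.$$
The last step applies Definition 2 conditionally on the types.

Training rounds play $\hat x_s$ with probability at least $1/2$. By the same argument, the squared errors at $\hat x_s$ over the audit rounds have expected sum at most $2\,\mathrm{Err}$. The training rounds themselves contribute at most $\mathrm{Err}$. This proves the second bound.

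On the good event, (a) gives $Q_C\le2\|g_C\|^2+2d\Lambda$. The first alarm therefore implies $G>B/2$. By (b), the second alarm implies $\frac32\Gamma+\frac12\Lambda>B$, and hence $G\ge\Gamma>B/3$. By Markov's inequality, an alarm has probability at most $\frac18+3F\,\mathrm{Err}/B\le\frac12$. ∎

The next proposition is the main step.

**Proposition 1** (Reward missed without an alarm). *On the good event, if no alarm has occurred by the end of round $t$, then for every $j$,*
$$\varepsilon_jb_j(t)\lesssim\sqrt{DT(B+S+Z)}+\chi\min\{dDS,\sqrt{dDST}\}.$$

*Proof.* If $p=1/2$, then $\varepsilon b_j(t)\le2\beta T=2\sqrt{DTB}$. We may therefore assume that $p=\beta/\varepsilon$.

We repeatedly use the following implication, valid for $0\le b\le T$ and $Y\ge0$:
$$\frac{\varepsilon^2b}D\lesssim\frac Bp+Y\quad\Longrightarrow\quad\varepsilon b\lesssim\sqrt{DT(B+Y)}.\tag{5}$$
To check it, let $X=\varepsilon b>0$ and multiply the hypothesis by $D/\varepsilon$. Since $DB/\beta=\sqrt{DTB}$ and $\varepsilon\ge X/T$, we get $X\lesssim\sqrt{DTB}+DTY/X$, which gives the conclusion.

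*Step 1: heavy cells are few.* For a pure cell,
$$h_C=P_Ch_C=P_C\big(r_C-\eta_C+(h_C-g_C)\big).$$
By (a), $\|h_C\|^2\le3Q_C+3d\Lambda+3Z_C$. A heavy cell thus has $Q_C>3d\Lambda$.

The first test has not fired in any of the $F$ families, so at most $FB/(d\Lambda)$ heavy cells are marked. By (d) and $B\ge d\Lambda$, we obtain $d\Lambda\nu\lesssim B/p$.

Halve each heavy basic cell repeatedly, until no piece is heavy. The pieces are pure cells, and cells of length one are never heavy. Every final piece is half of a heavy cell, so there are at most $2\nu$ final pieces. Hence
$$\sum_{C\text{ basic, heavy}}\|h_C\|^2\le3Z+24d\Lambda\nu\lesssim Z+B/p.\tag{6}$$
Adding the remaining basic cells, of which there are at most $2SF$, and using $g_s^2\le2h_s^2+2\zeta_s^2$, we get
$$\sum_{s\in\mathcal I}(h_s^2+g_s^2)\lesssim Z+B/p+dS.\tag{7}$$

Sum (c) over all basic cells, and apply (7) and (5). This yields
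$$\varepsilon b_j(t)\lesssim\sqrt{DT(B+Z+dS)}.\tag{8}$$
Summing (c) over only the heavy basic cells, and applying (6) and (5), yields
$$\varepsilon\sum_{C\text{ basic, heavy}}b_C\lesssim\sqrt{DT(B+Z+S)}.\tag{9}$$

*Step 2: the other basic cells.* Fix a family of length $M$, and put $b=\sum_{C\in\mathcal B}b_C$. The second test has not fired, so (b) gives
$$\Gamma\le3B+4\Lambda\sqrt{dN}+3\Delta.$$
The term $\Delta$ accounts for cancellation by cells whose statistic has negative mean. Insert the three bounds of (d), then use (7), $\varepsilon\le2$ and $B\ge d\Lambda$. We find
$$\sum_{C\in\mathcal B}\omega_C\lesssim\frac Bp+Z+\chi\varepsilon dS+\sqrt{\frac{dT}{pM}}.$$

On the other hand, trimming deletes at most $\chi d\Lambda/\varepsilon$ terms from the sum in (c), and each term is at most $\varepsilon^2$. Therefore
$$\frac{\varepsilon^2b_C}{16D}\le\|h_{C'}\|^2+4\Lambda+\chi\varepsilon d\Lambda\le2\omega_C+2+3Z_C+4\Lambda+\chi\varepsilon d\Lambda.$$
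Sum over the at most $2S$ cells of $\mathcal B$, and multiply by $D/\varepsilon$. With $X=\varepsilon b$, this gives
$$X\lesssim\sqrt{DTB}+\frac{D(S+Z)}\varepsilon+\chi dDS+D\sqrt{\frac{dT}{\beta\varepsilon M}}.\tag{10}$$

Assume that $X>0$. Since $b\le T$ and $b\le2SM$, we have $\varepsilon\ge X/T$ and $\varepsilon M\ge X/(2S)$. If the second term of (10) is the largest, then $X^2\lesssim DT(S+Z)$. If the fourth is the largest, then, using $d\le B$,
$$X^3\lesssim\frac{D^2dTS}\beta=(DT)^{3/2}\frac{dS}{\sqrt B}\le(DT)^{3/2}S\sqrt B\le\big(DT(B+S)\big)^{3/2}.$$
In every case, $X\lesssim\sqrt{DT(B+S+Z)}+\chi dDS$.

Summing over the $F$ families and adding (9) gives this same bound for $\varepsilon b_j(t)$. Together with (8), it proves the proposition. ∎

**Proof of Theorem 1.** The regret of round $s$ is at most
$$\zeta_s+u_s+\langle\hat\theta_s,\hat x_s-x_s\rangle+|\langle\hat\theta_s,x_s\rangle-f_s(x_s)|.$$
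The first, third and fourth terms are nonnegative, so we may sum them over the uninterrupted phase. By Cauchy–Schwarz and Lemma 5, their expected total is at most
$$\sqrt{TZ}+F\sqrt{DTB}+\sqrt{(F+3)T\,\mathrm{Err}}.$$

For the second term, we use (3). Whether $s\le\tau$, and whether $s$ is $j$-critical, are both decided before the level and type of round $s$ are drawn. Hence
$$\mathbb E\sum_{s\le\tau}\mathbb 1\{s\text{ is }j\text{-critical}\}=2J\,\mathbb E\,b_j(\tau)\le2J\big(1+\mathbb E\,b_j(\tau-1)\big).$$
No alarm occurs before round $\tau$, so Proposition 1 applies at time $\tau-1$ on the good event. Outside that event, $\varepsilon_jb_j\le2T$, and the probability is at most $1/(4T)$.

The conditional expected regret of the phase is thus $\lesssim\sqrt{DTB}+\Upsilon$, where
$$\Upsilon=\sqrt{DT(\mathrm{Err}+S+Z)}+\chi\min\{dDS,\sqrt{dDST}\}.$$

Phase $i\ge0$ has budget $B_i=2^id\Lambda$. Let $i^*$ be the first index with $B_i\ge8F\,\mathrm{Err}$. Then $B_{i^*}\lesssim d+\mathrm{Err}$, and $i^*\lesssim1$ because $\mathrm{Err}\le4T$. By Lemma 5, phase $i$ is reached with probability at most $2^{-(i-i^*)_+}$. Consequently,
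$$\mathcal R(T)\lesssim\sum_{i\ge0}2^{-(i-i^*)_+}\big(\sqrt{DTB_i}+\Upsilon\big)\lesssim\sqrt{DT(d+\mathrm{Err})}+\Upsilon.\qquad∎$$

### B.3 Predictors

**Proof of Theorem 2.** *Bayesian predictor.* Apply Lemma 3 with signals as experts, each proposing its vector for the current user. The prior is the equal mixture of two distributions. In both, we use the fact that the points of an $a$-dimensional unit ball within distance $\gamma\le1$ of a given point of the ball have relative volume at least $(\gamma/2)^a$.

The first distribution draws $k$ and $S$ uniformly from $[n]$. It then draws, uniformly, a division of $[n]$ into $S$ intervals, a label in $[k]$ for each interval, and a vector of $\mathbb B$ for each label. Consider the event that the discrete choices match $\Theta$ and that each vector is within $T^{-1/2}$ of its target. This event has probability at least $n^{-2-2S}(2\sqrt T)^{-kd}$. On it, $(\delta_t^a)^2\le2\zeta_t^2+2/T$. Taking $\rho$ to be the prior conditioned on this event gives $\mathrm{Err}\lesssim kd+S+Z$.

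The second distribution draws $r$ uniformly from $[d]$, a matrix $U$ with $r$ columns uniform in $\mathbb B$, and vectors $z_1,\dots,z_n$ uniform in the unit ball of $\mathbb R^r$. It assigns to user $v$ the projection of $Uz_v$ onto $\mathbb B$. A signal of rank at most $r$ has this form with orthonormal columns. Perturbing all columns and all $z_v$ by at most $1/(dT)$ moves each row by at most $2/T$. This neighbourhood has prior mass at least $(2d)^{-1}(2dT)^{-r(d+n)}$. Conditioning on it gives $\mathrm{Err}\lesssim r(d+n)+Z$.

*Tree predictor.* Each dyadic interval runs an online Newton step [Hazan et al., 2007] on the rounds of its own users. It starts from $\vartheta=0$ and $\Sigma=I$. On receiving $(x,y)$, it sets $\Sigma'=\Sigma+xx^\top$. It then lets $\vartheta'$ be the projection onto $\mathbb B$, in the $\Sigma'$-norm, of
$$\vartheta-\Sigma'^{-1}x(\langle\vartheta,x\rangle-y).$$

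Suppose that $\Theta$ equals $\theta$ throughout the interval. Put $\delta=\langle\vartheta,x\rangle-f_t(x)$, $e=\langle\vartheta-\theta,x\rangle$ and $\eta=\eta_t(x)$. Then
$$\|\vartheta'-\theta\|_{\Sigma'}^2\le\|\vartheta-\theta\|_\Sigma^2+e^2-2e(\delta-\eta)+(\delta-\eta)^2x^\top\Sigma'^{-1}x.$$
Here $e^2-2e\delta=(e-\delta)^2-\delta^2\le\zeta_t^2-\delta^2$. The conditional mean of $(\delta-\eta)^2$ is at most 5, and $x^\top\Sigma'^{-1}x\le\log(\det\Sigma'/\det\Sigma)$. Telescoping over the rounds of the interval gives
$$\mathbb E\sum\delta^2\le1+\sum\zeta_t^2+5d\log(1+T).\tag{11}$$

Now apply Lemma 3 with the prunings of the binary tree of dyadic intervals as experts. A pruning predicts with its leaf that contains $m_t$. The prior stops or splits with probability $1/2$ at each node of positive height. The weights factor over the nodes, so the mean prediction is computed in polynomial time by context-tree weighting [Willems et al., 1995].

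Take the pruning that stops as soon as $\Theta$ is constant. Each height has fewer than $S$ non-constant intervals, so this pruning has $O(S\log n)$ nodes and prior mass $2^{-O(S\log n)}$. Summing (11) over its leaves gives $\mathrm{Err}\lesssim dS+Z$. ∎

### B.4 Regret bound

**Proof of Theorem 3.** Condition on the ordering and combine Theorems 1 and 2. The resulting bounds are concave and increasing in $S$. By Jensen's inequality and Lemma 2, we may replace $S$ by $1+2\Psi$.

In the first bound of (a), either $\Psi\ge1$ and the last term of Theorem 1 is at most $3\chi dD\Psi$, or $\Psi=0$ and it is at most $\sqrt{dDT}$. The rank bound uses $S\le n$. In (b), we bound the last term of Theorem 1 by $\sqrt{dDST}$.

For the total variation bound, we may assume $\mathrm{TV}>0$. Fix $\gamma>0$ and scan the ordering. Open a new run whenever the current vector is farther than $\gamma$ from the first vector of the current run. Replacing every vector by the first of its run gives a signal $\Theta'$ with
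$$Z(\Theta')\le T\gamma^2,\qquad\mathbb E\,S(\Theta')\le1+2\,\mathrm{TV}/\gamma.$$
Apply Theorems 1 and 2 to $\Theta'$, conditionally on the ordering, with $\gamma=(d\,\mathrm{TV}/T)^{1/3}$.

Finally, the spanning tree, the designs, the tree predictor and the statistics of the at most $FT$ cells are all computable in polynomial time. ∎

**Proof of Corollary 1.** Write the Laplacian as $L=L_{\rm in}+L_\partial$, separating the edges inside clusters from the boundary edges. Then $\Psi\le\operatorname{tr}(L^\dagger L_\partial)$. This trace equals $\sum_iz_i^\top L_\partial z_i$ for any $L$-orthonormal basis $(z_i)$ of $\mathbf 1^\perp$.

The range of $L_{\rm in}$ has codimension $|\mathcal P|-1$ in $\mathbf 1^\perp$. Choose a basis of this range that is both $L$-orthonormal and $L_{\rm in}$-orthogonal, and complete it to an $L$-orthonormal basis of $\mathbf 1^\perp$. Each added vector contributes at most 1, since $L_\partial\preceq L$.

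The vectors in the range satisfy $0<z_i^\top L_{\rm in}z_i\le1$. Their total contribution is therefore at most
$$\sum_i\frac{z_i^\top L_\partial z_i}{z_i^\top L_{\rm in}z_i}=\operatorname{tr}(L_{\rm in}^\dagger L_\partial)=\sum_{uv\in\partial\mathcal P}w_{uv}\big((L_{\rm in}^\dagger)_{uu}+(L_{\rm in}^\dagger)_{vv}\big)\le\frac{2w(\partial\mathcal P)}{c_{\min}}.$$
The second equality holds because $L_{\rm in}^\dagger$ is block diagonal over the clusters. The regret bound now follows from Theorem 3(b). ∎

### B.5 Lower bounds

Call a vertex $v$ *light* if $\sum_uw_{uv}R_{uv}\le4$. By Lemma 2, there are at least $n/2$ light vertices. A signal that is constant outside $s$ light vertices has $\Psi\le4s$.

**Proof of Theorem 4.** We use two classical bounds on the Bayes regret of a single task over $\tau$ rounds [Lattimore and Szepesvári, 2020, proof of Theorem 24.1, rescaled, and Exercise 15.2].

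1. Let $\tau\ge a^2$. With actions $\{\pm a^{-1/2}\}^a$ and $\theta$ uniform on $\{\pm\sqrt{a/\tau}\}^a$, the regret is $\Omega(a\sqrt\tau)$.
2. Let $\tau\ge a\ge2$. With actions $e_1,\dots,e_a$ and $\theta$ uniform on $\{c\sqrt{a/\tau}\,e_i\}_{i\le a}$, for a small constant $c$, the regret is $\Omega(\sqrt{a\tau})$.

Divide the rounds equally among several such tasks with independent priors. Give any leftover rounds the action set $\{0\}$, and give unused users the vector 0. A learner for one task can simulate the other tasks, so the Bayes regrets add. We use four arrangements.

- Give task 1, with $a=1$, to each of the $d$ coordinates of $k-1$ light users. This uses two actions per round and yields $\Omega(\sqrt{kdT})$.
- Give task 1, with $a=1$, to the first coordinate of $s$ light users. This uses two actions per round and at most three vectors, and yields $\Omega(\sqrt{sT})$.
- Give task 1, with $a=d$, to $k-1$ light users. This yields $\Omega(d\sqrt{kT})$.
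- If $d\ge2$, give task 2, with $a=\min(k-1,d)$, to $s$ light users. This yields $\Omega(\sqrt{\min(k,d)sT})$.

In each arrangement, $k(\Theta)\le k$ and $\Psi(\Theta)\le4s$. The condition $T\ge d^2s$ ensures that the horizons are long enough and that all vectors lie in $\mathbb B$. Taking the largest applicable bound proves both claims. ∎

**Proof of Theorem 5.** List $T$ light users. Present the first, and move to the next one after each round in which action 1 is played. Suppose that a policy satisfies $\mathcal R(T)\le A\sqrt{(1+\Psi)T}$ for all $\Theta\in\{\pm1/2\}^{\mathcal V}$.

We first treat $A\ge1$. Put $N=\lceil8A\sqrt T\rceil\ge16$. If $N>T/2$, then $A\ge\sqrt T/18$, and we are done. Assume that $N\le T/2$.

When $\Theta\equiv-1/2$, action 1 is played at most $2A\sqrt T$ times in expectation. The event $\Omega_0$ that it is played fewer than $N$ times therefore has probability at least $3/4$.

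Let $s=\sqrt N/4\ge1$ and $\pi=s/N$. Switch each of the first $N$ users to $+1/2$, independently with probability $\pi$. Let $Y$ be the number switched, so that $\mathbb EY=s$ and $\Psi\le4Y$.

Each user yields at most one reward from action 1. Under this prior, the first $N$ such rewards are i.i.d. Each has $\chi^2$-divergence $\pi^2(e-1)$ from $\mathcal N(-1/2,1)$. Their joint law thus differs from its law under $\Theta\equiv-1/2$ by a total variation of at most
$$\tfrac12\sqrt{e^{(e-1)/16}-1}<\tfrac14.$$
The event $\Omega_0$ is determined by these rewards and by randomness whose law does not depend on $\Theta$. Hence $\mathbb P(\Omega_0)\ge1/2$ under the prior.

Consider the rounds in which action 0 is played after fewer than $N$ plays of action 1. Their expected number is at least $(T-N)/2\ge T/4$. In each of them, the sign of the current user is independent of the history, so the conditional expected regret is $\pi/2$. The Bayes regret is therefore at least
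$$\frac{\pi T}8=\frac{T}{16N}\,\mathbb E[Y+s].$$

Some realization of $\Theta$ thus has regret at least $(Y+s)T/(16N)$. Since $1+\Psi\le4(Y+s)$,
$$A\ge\frac{\sqrt{(Y+s)T}}{32N}\ge\frac{\sqrt T}{64N^{3/4}}.$$
With $N\le9A\sqrt T$, this gives $A\ge c_1T^{1/14}$ for a universal $c_1>0$.

If $A<1$, the same argument applies with 1 in place of $A$ and shows that $T$ is bounded by a universal constant. The first round alone has regret at least $1/4$ under one of the two constant signals. So $A\ge1/(4\sqrt T)$, and the claim holds after decreasing $c$. ∎
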